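# Inverse Reinforcement Learning with Evaluation across Arbitrary Robots

Claude

*Autonomous unpublished manuscript*

***Abstract*— In Inverse Reinforcement Learning with Evaluation (IRLE), an agent learns a reinforcement function from an evaluator who only says which of two policies is better. A function learned with one robot may be poor for another. We study an arbitrary sequence of robots that share $k$ bounded features and a noiseless linear evaluator. Each robot deploys one policy and may ask, at no loss, for one comparison between two of its own deterministic policies, whose feature expectations are known. We give a randomised algorithm whose expected loss, summed over infinitely many robots, is $O(k\log k)$. No similarity between the robots is assumed, and the bound is worst-case optimal up to the logarithm. We then count the robots that lose more than $\varepsilon$. Among $T$ robots, their expected number can be held to $O(k^{3/2}\log^{5/2}(kT/\varepsilon))$. The exponent $3/2$ is optimal when $\varepsilon$ is quasi-polynomially small and the robots may be chosen in response to earlier questions. With optimal demonstrations the exponent is $1$. These results concern information, not running time.**

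## I. Introduction

Reinforcement Learning (RL) lets a designer describe a task by a reinforcement function and leave the choice of actions to the agent. When several objectives compete, this function is hard to write down. Inverse Reinforcement Learning (IRL) infers it from optimal behaviour [2], [3], but someone must then be able to produce that behaviour.

Da Silva, Costa and Lima [1] proposed IRL with Evaluation (IRLE), in which the demonstrator is replaced by an evaluator who compares policies. They wanted a description of the task that passes from one robot to another. In their experiments this transfer sometimes failed, and they called for a measure of distance between environments under which it would succeed.

This raises two questions. Can an agent that learns from comparisons serve robots that are not similar at all? And how much is lost by having an evaluator instead of a demonstrator?

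We answer both for a noiseless linear evaluator, when every new robot is allowed one comparison. No distance condition is needed: the expected total loss is $O(k\log k)$, however many robots arrive. The price of evaluation appears when we count the robots that are not served to high accuracy. Against an adaptive sequence of robots this count grows as $k^{3/2}$, up to logarithmic factors, whereas with demonstrations it grows as $k$.

Section II fixes the RL notation and Section III reviews earlier work. Section IV defines the problem and gives the upper bounds. Section V constructs the hard sequence of robots, and Section VI concludes. The proofs are in the Appendix.

## II. Reinforcement Learning

### A. Features and feature expectations

A robot is a finite discounted Markov Decision Process (MDP) without a reinforcement function, together with a **vector of features** $\phi(s,a)\in\mathbb R^k$. A **weight vector** $w$ defines the reinforcement $\langle w,\phi(s,a)\rangle$. The normalised **feature expectations** of a policy $\pi$ are

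$$\mu(\pi)=(1-\gamma)\,\mathrm E\Big[\sum_{t\ge0}\gamma^t\phi(s_t,a_t)\,\Big|\,\pi\Big],$$

and its evaluation is $\langle w,\mu(\pi)\rangle$. We identify a robot with the finite set $X$ of feature expectations of its stationary deterministic policies. Every nonempty finite set arises in this way, from an MDP with one state.

### B. Normalisation

Throughout, $k\ge2$ and $w$ belongs to the unit ball $B$ of a known norm. Every $x\in X$ satisfies $|x|_*\le1$, where $|x|_*=\max_{v\in B}\langle v,x\rangle$.

The **standard setting** has $\|w\|_1\le1$ and features in $[0,1]^k$. It contains the setting of [1]. We write $u^+=\max(u,0)$ and $u^-=\max(-u,0)$. Implied constants are absolute unless stated otherwise.

## III. Inverse Reinforcement Learning

Transfer in IRL is usually guaranteed through conditions on the environments. One example is the principal-angle condition of Schlaginhaufen and Kamgarpour [4].

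Online inverse optimisation instead allows arbitrary sets $X_1,X_2,\ldots$ and reveals the optimal element after each decision. Gollapudi *et al.* [5] obtained total loss $O(k\log T)$ over $T$ rounds, and $\exp(O(k\log k))$ independently of $T$. For Euclidean norms, recent work gives bounds $O(k)$ [6] and $O(\sqrt k)$ [7], both independent of $T$. All of these use a demonstration in every round.

With comparisons, the closest results concern one fixed set. Shao *et al.* [8] find a nearly optimal policy by comparing mixtures of policies. Zhang *et al.* [9] and Cohen-Addad *et al.* [10] compare only actual elements, using inference arguments of the kind introduced by Kane *et al.* [11]. These methods ask many questions about the same set.

Contextual duelling bandits [12] allow the set to change. They rely on a noise law that reveals the size of a utility difference, and they charge loss to the compared actions. Here only the sign is revealed, and only the deployed policy is charged.

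## IV. IRL with Evaluation across Robots

Informally, the problem is the following.

> **Given** 1) a sequence of robots with common features, arriving one at a time; and 2) for each robot, one relative evaluation of two of its policies.
>
> **Determine** for each robot a policy that the evaluator regards as nearly optimal.

### A. Formal definition

**Definition 1 (Sequential IRLE).** A weight vector $w\in B$ is fixed and unknown. In round $t$ the agent sees a robot $X_t$ and deploys some $x_t\in X_t$. It may then choose $y,z\in X_t$ and observe $\operatorname{sign}\langle w,y-z\rangle$. The rule that selects $X_t$ may depend on $w$ and on all earlier rounds.

**Definition 2 (Loss and failure).** The loss of $x\in X_t$ is

$$\mathrm{loss}_t(x)=\max_{x'\in X_t}\langle w,x'-x\rangle .$$

Round $t$ is an *$\varepsilon$-failure* if $\mathrm{loss}_t(x_t)>\varepsilon$.

### B. Chains and estimators

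The first tool reduces a predicted ranking of $X$ to a short list of comparisons. It is a quantitative variant of the certificates in [10], [11].

Fix a total order on $X$ and a tolerance $\eta\in(0,1]$. Let $y_0$ be the first element, and scan the others in order. When the current **chain** is $y_0,\ldots,y_j$, with **links** $h_i=y_{i-1}-y_i$, append the scanned point $x$ unless

$$\Big|y_0-x-\sum_{i\le j}c_ih_i\Big|_*\le\eta\quad\text{for some }c_1,\ldots,c_j\in[\tfrac12,\tfrac32]. \tag{1}$$

**Lemma 1.** The chain has at most $n(\eta)=O(k\log(k/\eta))$ links. For every $x\in X$ there is an index $J$ such that, for all $w\in B$,

$$\langle w,x-y_0\rangle\le\eta+\tfrac32\sum_{i\le J}\langle w,h_i\rangle^--\tfrac12\sum_{i\le J}\langle w,h_i\rangle^+ . \tag{2}$$

The second tool is an **estimator** with slack $\eta\in(0,1]$. It is a probability density $p$, initially the uniform density $p_0$ on $2B$. For $|h|_*\le2$, let $m(h)$ and $\sigma(h)$ be the mean and standard deviation of $\langle v,h\rangle$ under $p$, and put $s(h)=|m(h)|+\sigma(h)$.

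Call $h$ *visible* if $s(h)\ge100\eta$. Call it *admissible* if it is visible and $m(h)\ge-\sigma(h)/50$. When $h$ is admissible and the evaluator has shown that $\langle w,h\rangle\le0$, the **update with $h$** is

$$p(v)\ \leftarrow\ \frac1Z\,p(v)\,\mathbf 1[\langle v,h\rangle\le2\eta]\,\exp\Big(-\frac{\langle v,h\rangle}{20\,s(h)}\Big), \tag{3}$$

where $Z$ normalises the density. The indicator is the usual cutting plane. The exponential factor makes progress grow with the size of the error, although that size is never observed.

**Lemma 2.** Put $\Lambda=k\ln(2/\eta)$ and $\rho=100\eta(\Lambda+2)$. Let $w\in B$ satisfy $\langle w,h\rangle\le0$ for every update, and let $\Gamma=\ln(p(w)/p_0(w))$.

1. An update with $h$ raises $\Gamma$ by at least $\frac1{20}\big(1+|\langle w,h\rangle|/s(h)\big)$.
2. At all times $0\le\Gamma\le\Lambda$. In particular, there are at most $20\Lambda$ updates.
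3. If $h$ is not visible, then $|\langle w,h\rangle|\le\rho$.

### C. Audited Chain Algorithm

The algorithm in Table I keeps one estimator for each level $\ell\ge1$, with slack $\eta_\ell=2^{-\ell}k^{-5}$. The use of one potential per scale comes from contextual search [13].

Each level proposes a policy. It overrules the finer levels only when the difference is visible to it. The single question of the round audits one of the predictions on which the decision rests.

TABLE I. AUDITED CHAIN ALGORITHM, ROUND $t$.

> 1. Let $z_{t+1}\in X_t$ be optimal for the mean of estimator $t$.
> 2. For $\ell=t,\ldots,1$, using estimator $\ell$:
>    - Order $X_t$ by decreasing mean evaluation, and build the chain $y_0,y_1,\ldots$ with tolerance $\eta_\ell$.
>    - Put $z_\ell=y_0$ if $y_0-z_{\ell+1}$ is visible, and $z_\ell=z_{\ell+1}$ otherwise.
>    - Let $\mathcal H_\ell$ list the visible vectors among the links and $y_0-z_{\ell+1}$.
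> 3. Deploy $z_1$.
> 4. Select level $\ell\le t$ with probability $1/(\ell(\ell+1))$. End the round if no level is selected or if its list is empty.
> 5. Draw $h\in\mathcal H_\ell$. With probability $1/2$ draw uniformly, and otherwise draw proportionally to $s(h)$. Ask for the sign of $\langle w,h\rangle$.
> 6. If $\langle w,h\rangle\le0$, update estimator $\ell$ with $h$. Otherwise update it with $-h$, provided that $-h$ is admissible.

The deployed policy is always optimal for the mean of one estimator, so it comes with a reinforcement function that justifies it.

**Theorem 1.** For every $w\in B$ and every sequence of robots, the Audited Chain algorithm satisfies

$$\mathrm E\sum_{t=1}^{\infty}\mathrm{loss}_t(x_t)=O(k\log k).$$

In the standard setting, every agent has expected total loss $\Omega(k)$ on some instance.

### D. Counting failures

Theorem 1 bounds the expected number of $\varepsilon$-failures by $O(k\log k/\varepsilon)$, which is weak for small $\varepsilon$.

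With demonstrations, a standard cutting-plane argument gives $O(k\log(k/\varepsilon))$ failures. To see this, take an estimator with $\rho\le\varepsilon$ and deploy the policy that is optimal for its mean. After a failure, the deployed policy minus the demonstrated one is admissible, so Lemma 2 bounds the count.

Comparisons also permit a polylogarithmic dependence on $\varepsilon$, but with a larger power of $k$.

**Theorem 2.** For every $\varepsilon\in(0,1]$ and $T\ge1$ there is a randomised agent with the following property. For every $w\in B$ and every sequence of $T$ robots, its expected number of $\varepsilon$-failures is

$$O\big(k^{3/2}\log^{5/2}(kT/\varepsilon)\big).$$

This agent is obtained from the minimax theorem and is not explicit. The next theorem shows that its exponent cannot be lowered.

**Theorem 3.** Let $r\ge2$ and $d\ge1$ be integers such that $G=r^d$ exceeds an absolute constant. Let $k\ge11\,rd\,G^2$ and $\varepsilon=k^{-3d-6}$. In the standard setting, for every agent there are a weight vector and an adaptive sequence of $G^3$ robots on which the expected number of $\varepsilon$-failures is at least $G^3/10$. This holds even if the agent hears the answer before deploying.

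Taking $r=2$ and the largest permitted $G$ gives the following.

**Corollary 1.** In the standard setting, with $T=k^2$ and $\varepsilon=k^{-2\log_2k}$, the best achievable worst-case expected number of $\varepsilon$-failures lies between

$$\Omega\big(k^{3/2}/\log^{3/2}k\big)\quad\text{and}\quad O\big(k^{3/2}\log^5k\big).$$

With demonstrations it is $O(k\log^2k)$.

For fixed $d$, Theorem 3 gives $\Omega_d(k^{3d/(2d+1)})$ failures. Thus the separation from demonstrations already occurs at polynomially small $\varepsilon$.

## V. A Hard Sequence of Robots

This section describes the instance behind Theorem 3. The evaluator has one of $G$ types, and the best policy usually lies in a window of policies determined by the type. Every question gets the unexpected answer with the same probability under all types. The agent therefore never learns where to look, and the same features can be reused in $G$ successive epochs.

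Put $M=4G$, $n=GM$ and $H=n^3$.

### A. The evaluator

The types $1,\ldots,G$ are the leaves, from left to right, of a complete $r$-ary tree of depth $d$. A node counts as its own ancestor. The true type $g$ is uniform. Before normalisation, $w$ has three kinds of coordinates, which are independent given $g$.

- **Type coordinates.** These $G$ coordinates form the indicator vector of $g$.
- **Bits.** There are $2G$ blocks of $M$ bits. Blocks $1,\ldots,g$ are zero. Every other bit equals $1$ with probability $1/M$.
- **Clocks.** Each node $v$ owns $4GP_v$ coordinates, called clocks. Here $P_v$ is the number of leaves below the parent of $v$, and $P_v=G$ for the root. The clocks are zero unless $v$ is an ancestor of $g$. In that case each clock $u$ lies in $\{1,\ldots,M+1\}$, with $\Pr(u=j\mid u\ge j)=1/M$ for $j\le M$.

The number of coordinates is $G+8G^2+4(rd+1)G^2\le11rdG^2$. Any remaining coordinates are zero.

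Each node $v$ has one current clock $u_v$. For each type $g'$ it also has a public counter $c(v,g')$, initially $1$. For an ancestor $v$ of $g$, put

$$\xi_v=2\big(u_v-c(v,g)\big)-1 .$$

### B. The robots

There are $G$ epochs of $G^2$ rounds. Each epoch starts with policies $1,\ldots,n$. Policy $i$ belongs to window $a(i)=\lceil i/M\rceil$. In epoch $e$, the $M$ policies of window $a$ are matched with the $M$ bits of block $a+e$. Write $b_i$ for the bit of policy $i$.

The evaluation of policy $i$ will be

$$f(i)=-H^{\lambda(i)}\,i\,\chi(i)+R(i), \tag{4}$$

with the terms given in Table II. In the last row, $v$ is the highest ancestor of $g$ that is not an ancestor of leaf $a(i)$. Leaves have height zero.

TABLE II. TERMS OF THE EVALUATION UNDER TYPE $g$.

| Window | $\lambda(i)$ | $\chi(i)$ | $R(i)$ |
|---|---|---|---|
| $a(i)<g$ | $0$ | $\xi_{\rm root}$ | $0$ |
| $a(i)=g$ | $1$ | $1-2b_i$ | $-i\,\xi_{\rm root}$ |
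| $a(i)>g$ | $2+\mathrm{height}(v)$ | $\xi_v$ | $-i\,\xi_{\rm root}+2Hi\,b_i$ |

To realise (4), give policy $i$ the following feature values:

- $2Hi$ on its bit;
- $-2i$ on the current clock of the root;
- $-2iH^{2+\mathrm{height}(v)}$ on the current clock of each node $v$ such that leaf $a(i)$ lies below a later sibling of $v$;
- on each type coordinate, the constant that makes (4) hold for that type;
- zero elsewhere.

The constant for type $g'$ depends on the counters. When $a(i)<g'$ it must also cancel $2Hi\,b_i$. For this we use the value of the bit published for type $g'$, as described next.

### C. Responding to the agent

Suppose that the agent compares policies $i<i'$, and put $a=a(i')$. Call the answer a *reversal* if $i'$ is preferred. The following changes are made.

1. Policy $i'$ is removed for the rest of the epoch.
2. For each type $g'\ne a$, Table II names a node $v$ with $\chi(i')=\xi_v$ under that type. This node is *used*, and $c(v,g')$ increases by one.
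3. A used node takes a fresh clock and resets its counters if the answer was a reversal, or if its clock has now been used in $M$ rounds.

If a node runs out of clocks, all later robots have a single policy.

At the end of epoch $e$, values of block $g'+e$ are published for every type $g'$. The bit of a removed policy is declared to be $1$ exactly when its answer was a reversal. For the other policies, the true bits are published if $g'=g$, and fresh independent bits of mean $1/M$ are published otherwise.

If $a<g'$, block $a+e$ is therefore either zero under type $g'$ or was published for $g'$ in an earlier epoch. Hence every robot is a function of the public record.

## VI. Conclusion

With a noiseless linear evaluator and one comparison per robot, transfer in IRLE needs no similarity between robots. The expected total loss is finite and nearly linear in the number of features. Evaluation is nevertheless polynomially weaker than demonstration: at high accuracy, against adaptive sequences, the number of failures has exponent $3/2$.

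Several questions remain. Table I lists the policies and uses exact moments, and Theorem 2 is non-constructive, so neither is claimed to be efficient. The lower bound uses adaptivity and does not settle the exponent for sequences fixed in advance. We have not determined the exact logarithmic factors, and we have not treated noisy evaluators.

## Appendix

### Proof of Lemma 1

Every point satisfies (1) for some $j=J$. For a point of the chain, take all $c_i=1$. Taking the inner product with $w$ gives (2).

Let $B_*$ be the unit ball of $|\cdot|_*$, and put

$$K_j=\tfrac\eta2B_*+\sum_{i\le j}[-h_i/4,\,h_i/4].$$

If $h_j\in2K_{j-1}$, then $y_0-y_j=\sum_{i<j}h_i+h_j$ satisfies (1) with the earlier links, and $y_j$ would not have been appended. So every chord of $K_{j-1}$ parallel to $h_j$ is shorter than $h_j$.

Passing to $K_j$ lengthens each such chord by half the length of $h_j$. By Fubini's theorem the volume grows by a factor of at least $3/2$. Since $K_n\subseteq\frac{\eta+n}2B_*$, a chain with $n$ links satisfies $(3/2)^n\le(1+n/\eta)^k$. This gives $n=O(k\log(k/\eta))$. ∎

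### Proof of Lemma 2

The density $p$ is the exponential of an affine function on a convex support. It is log-concave, and so are its marginals. We use three facts from [14, Section 5] about a log-concave real variable $U$ with mean $a$ and standard deviation $b$:

- $\Pr(U\le a)\le1-1/e$;
- its density is at most $1/b$;
- $\Pr(|U-a|\ge tb)\le e^{1-t}$ for all $t\ge0$.

*Part 1.* Let $U=\langle v,h\rangle/s(h)$, so that $|a|+b=1$ and $a\ge-1/50$. The cut in (3) implies $U\le1/50$.

If $a\ge1/50$, this event has probability at most $1-1/e$. Otherwise $b\ge49/50$, and its probability is at most $1-1/e+2/49<0.68$. Also $\Pr(U<-t)\le e^{1.02-t}$ for $t\ge0$. Therefore

$$Z\le0.68+\mathrm E\big[e^{U^-/20}-1\big]\le0.68+e^{1.02}/19<0.83 .$$

The increase of $\Gamma$ is $-\ln Z+|\langle w,h\rangle|/(20s(h))$, and $-\ln Z>1/20$.

*Part 2.* The ball $w+\eta B$ survives every cut. By Jensen's inequality its mass is at least $p(w)\operatorname{vol}(\eta B)=e^{\Gamma-\Lambda}$. Hence $\Gamma\le\Lambda$. Part 1 gives $\Gamma\ge0$.

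*Part 3.* The same ball has mass at least $e^{-\Lambda}$, and on it $\langle v,h\rangle$ is within $2\eta$ of $\langle w,h\rangle$. The tail bound gives

$$|\langle w,h\rangle|\le|m(h)|+2\eta+(\Lambda+1)\sigma(h).$$

This is at most $\rho$ when $s(h)<100\eta$. ∎

### Proof of Theorem 1

Let $n_\ell=n(\eta_\ell)$, and let $\Lambda_\ell,\rho_\ell,\Gamma_\ell$ refer to estimator $\ell$. Put $\epsilon_\ell=2(n_\ell+1)\rho_\ell$. Then

$$n_\ell,\ \Lambda_\ell=O\big(k(\ell+\log k)\big),\qquad \epsilon_\ell=O\big(2^{-\ell}k^{-3}(\ell+\log k)^2\big).$$

*The loss in one round.* Write $r_\ell=\mathrm{loss}_t(z_\ell)$ and $V_\ell=\sum_{h\in\mathcal H_\ell}\langle w,h\rangle^-$. By (2) and Lemma 2(3), the first point $y_0$ at level $\ell$ has loss at most $\eta_\ell+\frac32n_\ell\rho_\ell+\frac32V_\ell$.

If level $\ell$ keeps $z_{\ell+1}$, its evaluation is within $\rho_\ell$ of that of $y_0$. If the level overrules, then $y_0-z_{\ell+1}$ is listed, so $r_\ell\le r_{\ell+1}+V_\ell$. In both cases

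$$r_\ell\le\min(r_{\ell+1},\epsilon_\ell)+2V_\ell .$$

For $\ell\ge2$ it follows that

$$\min(r_\ell,\epsilon_{\ell-1})\le\min(r_{\ell+1},\epsilon_\ell)+\epsilon_{\ell-1}\mathbf 1[V_\ell>0].$$

Telescoping, and using $r_1\le2$, we obtain

$$r_1\le2\min(V_1,1)+\sum_{\ell=2}^t\epsilon_{\ell-1}\mathbf 1[V_\ell>0]+\epsilon_t . \tag{5}$$

*Level 1.* Every listed vector has $m(h)\ge0$. The means of the links telescope to at most $4$, so the means of all listed vectors sum to at most $8$.

Call a listed vector *balanced* if $-h$ is admissible. A balanced vector causes an update under every answer. An unbalanced vector has $s(h)\le51m(h)$, so the unbalanced vectors contribute at most $408$ to $\sum s(h)$.

Let $S$ be the contribution of the balanced vectors. By Lemma 2(1), drawing proportionally to $s(h)$ raises $\Gamma_1$ in expectation by at least

$$\frac1{20}\cdot\frac{S+V_1}{S+408}\ \ge\ \frac{\min(V_1,1)}{20\cdot408}.$$

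This draw is made with probability $1/4$. Since $\Gamma_1\le\Lambda_1$, we have $\mathrm E\sum_t\min(V_1,1)=O(\Lambda_1)=O(k\log k)$.

*The other levels.* If $V_\ell>0$, the uniform draw updates estimator $\ell$ with probability at least $1/(2\ell(\ell+1)(n_\ell+1))$. The expected number of such rounds is therefore $O(\ell^2n_\ell\Lambda_\ell)$. The middle terms of (5) contribute in total

$$O\Big(\sum_{\ell\ge2}2^{-\ell}k^{-1}\ell^2(\ell+\log k)^4\Big)=O(1).$$

Finally $\sum_t\epsilon_t=O(1)$. This proves the upper bound.

*The lower bound.* Take $X_t=\{0,1\}^k$ and $w$ uniform on $\{\pm1/k\}^k$. By Hoeffding's inequality, a fixed policy has loss at most $1/4$ with probability at most $e^{-k/8}$. Once the agent's random choices are fixed, at most $3^{t-1}$ policies can be deployed in round $t$. So each round $t\le1+k/20$ has expected loss $\Omega(1)$. ∎

### Proof of Theorem 2

We pass to a Bayesian problem and charge failures to information, following [15], [16]. The trimming in Step 4 adapts the outlier removal of Dunagan and Vempala [17]. Put $L=\ln(kT/\varepsilon)$.

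*Step 1: reduction to a prior.* An opponent is a weight vector together with a deterministic rule for selecting robots. A randomised agent assigns to each history a distribution on a finite set of choices. The agents form a compact product space, on which the expected failure count against a fixed opponent is continuous.

It therefore suffices to treat finitely many opponents at a time. This is a finite game with perfect recall. By the theorems of von Neumann and Kuhn, it suffices to prove the bound on average for every known prior on these opponents.

Let $\nu$ denote the posterior of $w$ after the current robot $X$ is seen. Its support is finite.

*Step 2: two budgets.* The agent keeps one estimator with $\rho\le\varepsilon/4$ and $\Lambda=O(kL)$. A slack $(\varepsilon/k)^c$, for a large constant $c$, achieves this. Its $O(kL)$ updates are the first budget.

For the second budget, use John's theorem to choose coordinates in which $\|w\|_2\le1$ on $B$ and $\|h\|_2\le2\sqrt k$ whenever $|h|_*\le2$. Put

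$$n=n(\varepsilon/4),\qquad N=\lceil\sqrt n\,\rceil,\qquad \zeta=\frac{\varepsilon}{16n},\qquad C=\frac{N}{65\ln\big(eT(N+n+1)\big)} .$$

For a set $Y$ of weights, let

$$\Sigma_Y=I+4k\zeta^{-2}\,\mathrm E_\nu[ww^{\top}\mid Y].$$

Define

$$\Psi(\nu)=\min_{\mathcal Y}\ \sum_{Y\in\mathcal Y}\nu(Y)\Big(C\ln\frac1{\nu(Y)}+\ln\det\Sigma_Y\Big), \tag{6}$$

where $\mathcal Y$ ranges over partitions of the support. The partition with one cell shows that $0\le\Psi=O(kL)$.

For a fixed partition, both terms in (6) are concave in $\nu$. Hence observations, including the arrival of a robot, do not increase $\Psi$ in expectation.

Fix a minimising partition $\mathcal Y$. If an answer has mutual information $\iota$ with the cell containing $w$, the entropy term falls by $C\iota$ in expectation. So $\Psi$ falls by at least $C\iota$ in expectation.

*Step 3: a predicted order.* Let $X'\subseteq X$ be a maximal set in which every difference $h$ of distinct points has $|\langle w,h\rangle|>\varepsilon/4$ for some $w$ in the support of $\nu$. By Lemma 2(3), all these differences are visible. Put

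$$\theta=\max_h\ \min\big\{\nu(\langle w,h\rangle\le0),\ \nu(\langle w,h\rangle\ge0)\big\},$$

with $\theta=0$ if $X'$ is a single point. One of $\pm h$ is admissible, so asking a maximising pair updates the estimator with probability at least $\theta$.

Suppose that $\theta<1/3$. In every pair, one point is then strictly preferred with probability at least $1-\theta>2/3$. This tournament has no directed triangle, so it is a total order. Build its chain with tolerance $\varepsilon/4$, and deploy $y_0$.

Write $u_i(w)=\langle w,h_i\rangle$, and say that $w$ *violates* link $i$ if $u_i(w)<0$. Each link is violated with probability at most $\theta$.

Call $w$ *bad* if $y_0$ has loss greater than $\varepsilon$ under $w$. By maximality of $X'$, some point of $X'$ then beats $y_0$ by more than $3\varepsilon/4$. By (2) there is an index $J(w)$ such that

$$V(w):=\sum_{i\le J(w)}u_i(w)^->\frac\varepsilon3,\qquad\sum_{i\le J(w)}|u_i(w)|\le4V(w). \tag{7}$$

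*Step 4: inside a cell, violations concentrate on few links.*

**Claim.** Let $F$ be a set of bad weights inside a cell $Y\in\mathcal Y$. Suppose that each link is violated by a subset of $F$ of mass at most $\beta$. Then

$$\nu(F)=O(L)\,\big(N\beta+\nu(Y)/T\big).$$

To prove the claim, note that $V\in(\varepsilon/3,2n]$ on $F$. Divide $F$ into $O(L)$ classes on which $\tau\le V<2\tau$, with $\tau\ge\varepsilon/3$. It suffices to show that a class of mass $a\ge\nu(Y)/T$ has $a\le2^{15}N\beta$.

Start with $Q$ equal to the class, and process the links in order. At link $i$, put

$$A=\int_Q|u_i|\,d\nu,\qquad E=\{w\in Q:|u_i(w)|>16NA/a\}.$$

Markov's inequality gives $\nu(E)\le a/(16N)$. If

$$\int_Qu_i^2\,d\nu\ge a\zeta^2\qquad\text{and}\qquad\int_Eu_i^2\,d\nu\ge\tfrac12\int_Qu_i^2\,d\nu, \tag{8}$$

then *trim* $E$ from $Q$, recompute $A$ and $E$, and repeat. When (8) fails, record $Q_i=Q$ and $A_i=A$. Then *retire* from $Q$ the weights with $J(w)=i$, and pass to the next link. Stop the whole process as soon as $\nu(Q)<a/2$.

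We first show that there are fewer than $N$ trims. At a trim, let $\alpha=\nu(E)/\nu(Q)\le1/8$, so that $\Sigma_Q=\alpha\Sigma_E+(1-\alpha)\Sigma_{Q\setminus E}$. By (8) and $\|h_i\|_2^2\le4k$,

$$\varphi:=\frac{\alpha\,h_i^\top\Sigma_Eh_i}{h_i^\top\Sigma_Qh_i}\ge\frac14 .$$

Factor each determinant into its diagonal entry in the direction of $h_i$ and the determinant of the Schur complement. The logarithm of the second factor is concave in the matrix. Therefore

$$\ln\det\Sigma_Q-\alpha\ln\det\Sigma_E-(1-\alpha)\ln\det\Sigma_{Q\setminus E}\ \ge\ \mathrm{kl}(\alpha,\varphi)\ \ge\ \frac1{32}.$$

Here $\mathrm{kl}$ is binary relative entropy, and the last step is Pinsker's inequality.

Suppose that an $N$th trim occurs. At that moment, refine $Y$ into the complement of the class, the trimmed sets, the retired sets and the current $Q$. No split increases the determinant term of (6), and the trims lower it by at least $Na/64$.

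The class is divided into at most $N+n+1$ parts. So the entropy term rises by at most

$$Ca\Big(\ln\frac{e\,\nu(Y)}a+\ln(N+n+1)\Big)\le\frac{Na}{65}.$$

This contradicts the minimality of $\mathcal Y$.

Thus the trimmed mass is at most $a/16$, and the retired mass is at least $7a/16$. A retired weight lies in $Q_i$ for every $i\le J(w)$. Every weight in $Q_i$ has $J(w)\ge i$. Summing over the recorded links and using (7),

$$\sum_i\int_{Q_i}u_i^-\,d\nu\ge\frac{7a\tau}{16},\qquad\sum_iA_i\le8a\tau .$$

If the first condition in (8) fails on $Q_i$, Cauchy–Schwarz gives $\int_{Q_i}u_i^-\,d\nu\le a\zeta$. If the second fails, then $\int_{Q_i}u_i^2\,d\nu\le32NA_i^2/a$, and Cauchy–Schwarz gives $\int_{Q_i}u_i^-\,d\nu\le A_i\sqrt{32N\beta/a}$.

Since $n\zeta\le3\tau/16$, we obtain

$$\frac7{16}\le\frac3{16}+8\sqrt{32N\beta/a}.$$

Hence $a\le2^{15}N\beta$, which proves the claim.

*Step 5: choosing the question.* Let $q$ be the mass of the bad weights. If $\theta=0$, then $q=0$ by (7), so assume $0<\theta<1/3$. Call link $i$ *heavy* for a cell $Y$ if $\nu(u_i<0\mid Y)\ge8\theta$.

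In each cell, apply the claim with $\beta=8\theta\,\nu(Y)$ to the bad weights that violate no heavy link. Their total mass is $O(LN\theta+L/T)$.

Let $\iota_i$ be the mutual information between the cell of $w$ and the answer to link $i$. For $x\ge8\theta$ and $0<y\le\theta$ we have $\mathrm{kl}(x,y)\ge x\ln(x/y)-x\ge x$. Consequently

$$\iota_i\ \ge\sum_{Y:\ i\text{ heavy for }Y}\nu\big(Y\cap\{u_i<0\}\big).$$

Summing over the links, and writing $\iota=\max_i\iota_i$, gives

$$q\le n\iota+O(LN\theta+L/T). \tag{9}$$

If $n\iota\le LN\theta$, the agent asks the pair that defines $\theta$. It also does so when $\theta\ge1/3$, in which case any deployment has $q\le3\theta$. The expected sum of $\theta$ over these rounds is at most $20\Lambda=O(kL)$.

In the other rounds the agent asks the link that attains $\iota$. By Step 2, the expected sum of $\iota$ over these rounds is $O(kL/C)=O(kL^2/N)$.

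By (9) and $n=O(kL)$, the expected number of failures is

$$O\big(L+kL^2N+kL^2n/N\big)=O\big(k^{3/2}L^{5/2}\big).\qquad∎$$

### Proof of Theorem 3

We use the construction and notation of Section V, and let the agent see the whole public record.

*One variable decides each comparison.* The number $\chi(i)$ is odd and $|\chi(i)|\le2M\le n$. Hence $|R(i)|\le H^{\lambda(i)}/n$, and the first term of (4) has absolute value at most $H^{\lambda(i)+1}/n$. The level $\lambda(i)$ is non-decreasing in $i$.

Let $i<i'$ and $\lambda=\lambda(i')$. If $\lambda(i)=\lambda$, then $i'\chi(i')-i\chi(i)$ is a nonzero integer with the sign of $\chi(i')$. For $\lambda\ne1$ this holds because $\chi(i)=\chi(i')$. For $\lambda=1$ it holds because both values are $\pm1$.

So, whether or not the levels are equal, $f(i)-f(i')$ is $H^\lambda$ times a nonzero integer with the sign of $\chi(i')$, up to an error of at most $3H^\lambda/n$. There are no ties, and the answer is a reversal exactly when $\chi(i')<0$.

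*The type stays hidden.* We show by induction that, given the public record:

1. $g$ is uniform;
2. given $g$, the bits of the remaining policies of window $g$, the bits of later blocks, and the current and unused clocks of the ancestors of $g$ are independent. They have their initial laws, except that each current clock is conditioned on $u_v\ge c(v,g)$.

Both statements hold at the start. The agent's question is independent of $w$ given the record.

If $a(i')=g$, a reversal means $b_{i'}=1$. Otherwise it means $u_v=c(v,g)$ for one ancestor $v$, and this counter is at most $M$. In both cases the probability is exactly $1/M$. The answer therefore leaves $g$ uniform.

Given $g$, the answer concerns only that one variable. Removing the policy, advancing the counter or replacing the clock restores statement 2.

At the end of an epoch, the published bits not dictated by answers are independent with mean $1/M$, whichever type is true. They are also independent of the later blocks and of the clocks. This completes the induction.

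*The clocks last.* A window contains the later policy of at most $M$ questions per epoch, and so of at most $GM$ questions in all. Its number of reversals is stochastically dominated by a binomial variable of mean $G$. By the Chernoff bound, with probability at least $1-Ge^{-G/3}$ no window has more than $2G$ reversals.

Node $v$ is used only by questions about $P_v$ specified windows. On this event it discards at most $GP_v$ clocks through repeated use and at most $2GP_v$ through reversals. Its $4GP_v$ clocks suffice.

*Each round fails with constant probability.* Consider a round before which no node has run out of clocks. At most $G^2=n/4$ policies have been removed in the current epoch. So at least half of the windows retain at least $M/2$ policies.

Since $g$ is uniform, window $g$ contains a remaining policy with $b_i=1$ with probability at least

$$\tfrac12\big(1-(1-1/M)^{M/2}\big)>0.19 .$$

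Such a policy has $f(i)\ge H/2$.

Except with probability $(d+1)/M$, all ancestors $v$ of $g$ have $\xi_v>0$. In that case every policy outside window $g$ has negative evaluation. The deployed policy lies in window $g$ with probability $1/G$, even if it is chosen after the answer.

The agent therefore loses at least $H/2$ with probability at least $0.19-(d+1)/M-1/G$. Since $d\le\log_2G$, and the clocks last with probability tending to one, the unconditional probability is at least $1/10$ for large $G$.

*Normalisation.* We have $\|w\|_1\le k(M+1)\le k^2$, and every feature value is at most $H^{d+2}$ in absolute value. Divide $w$ by $k^2$. Divide the features by $2H^{d+2}$ and add $1/2$ to each. This puts the instance in the standard setting and changes no comparison.

Since $H\le k^3$, a loss of $H/2$ becomes at least $k^{-3d-5}/4>\varepsilon$. The expected number of $\varepsilon$-failures in the $G^3$ rounds is thus at least $G^3/10$.

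The vector $w$ and the random choices used to build the robots are independent of the agent's random choices. By averaging, some fixed value of them gives the same bound. ∎
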